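# Existence and Uniqueness of Noisy Abstractions of Causal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure can be pushed forward along any kernel, but a causal space cannot. Buchholz, Park and Schölkopf showed that a causal space has a unique pushforward along a surjective deterministic map satisfying a measurability condition. For standard Borel spaces, we remove surjectivity and replace determinism by a differentiation property of the kernel. We also replace the measurability condition by a comparison of two interventions at a time, which is necessary as well as sufficient. The causal mechanism need only be measurable. For additive noise in $\mathbb R^d$, we determine exactly how far this theorem extends. The pairwise criterion is always valid if and only if the noise law is absolutely continuous with respect to Lebesgue measure on countably many translates of one linear subspace. We also characterise uniqueness.

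## 1 Introduction

A system can be modelled at several levels of detail, and a mathematical framework should say when a detailed model induces a coarser one. In probability theory it always does, since a measure and a kernel together define a new measure. In causality there is an obstruction. Two interventions may look alike at the coarse level and still have different effects, and then no coarse model describes both.

Causal spaces [Park et al., 2023] are a natural setting for this question. Buchholz et al. [2024] defined transformations between them as probability kernels that commute with interventions. Their existence and uniqueness result, however, covers only surjective deterministic maps. It also assumes a measurability condition, which they describe as slightly stronger than the necessary condition that two interventions with the same image have the same effect. The result does not apply once a coarse variable is measured with noise.

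We state this necessary condition for arbitrary kernels, call it *pairwise consistency*, and prove the following.

- **Existence.** Pairwise consistency is sufficient for all kernels with *local averages* (Theorem 3.5). These include deterministic maps, discrete kernels, kernels with densities, Gaussian noise of any rank, and paths observed up to a random time.
- **Optimality.** An additive noise law always makes pairwise consistency sufficient if and only if it is *flat*, that is, absolutely continuous on countably many translates of one subspace (Theorem 4.2). Every other law admits a counterexample with two variables.
- **Uniqueness.** For every kernel, we determine exactly how much freedom the coarse model has (Lemma 3.2).

### 1.1 Related Works

Abstraction of structural causal models (SCMs) was developed by Rubenstein et al. [2017] and Beckers and Halpern [2019]. For finite domains and deterministic clusterings, Xia and Bareinboim [2024] construct a high-level SCM under an invariance condition. Categorical treatments include Rischel and Weichwald [2021], Englberger and Dhami [2025] and Lorenz and Tull [2026]. Stochastic abstraction maps are used by Felekis et al. [2024, 2026]. The closest result to ours is Lemma 6.5 of Buchholz et al. [2024], and we know of no extension of it to stochastic maps.

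Our problem is related to statistical sufficiency. Pairwise sufficiency implies sufficiency for dominated families [Halmos and Savage, 1949], and Ramamoorthi [1982] studies this implication for undominated standard Borel experiments. Related failures appear in Blackwell and Ramamoorthi [1982], Mauldin et al. [1983] and Weis [1985]. Our optimality proof uses the group of translations that preserve the null sets of a measure, as studied by Host et al. [1991].

### 1.2 Paper Organisation

Section 2 recalls the definitions. Section 3 contains the existence and uniqueness results, and Section 4 the classification of additive noise. Section 5 compares them with results in statistics. The proofs are in the appendix.

## 2 Preliminaries & Notations

Throughout, index sets are countable and coordinate spaces are non-empty standard Borel spaces. For $(\Omega,\mathscr H)=\otimes_{t\in T}(E_t,\mathscr E_t)$ and $S\subseteq T$, we put $\Omega_S=\times_{t\in S}E_t$ and let $\mathscr H_S$ be generated by the coordinates in $S$.

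For measures, $\sigma\wedge\tau$ is the largest measure below both, and $\|\sigma\|$ is the total variation norm, so that mutually singular probability measures are at distance $2$. We write $\perp$ for singularity and $\sim$ for equivalence. For a kernel $L$, we write $\nu\otimes L$ for the measure $\nu(du)L(u,dv)$.

**Definition 2.1** (Causal Spaces, [Park et al., 2023]). A *causal space* $\mathscr C=(\Omega,\mathscr H,\mathbb P,\mathbb K)$ consists of a probability measure $\mathbb P$ on $\Omega$ and probability kernels $K_S$ from $\Omega_S$ to $\Omega$, one for each $S\subseteq T$. One requires that $K_\emptyset=\mathbb P$ and that $K_S(u,\cdot)$ is carried by $\{\omega:\omega_S=u\}$.

**Definition 2.2** (Causal Transformations, [Buchholz et al., 2024]). Let $\kappa$ be a probability kernel from $\Omega^1$ to $\Omega^2$, let $\rho:T^1\to T^2$, and put $R=\rho(T^1)$. The pair $(\kappa,\rho)$ is *admissible* if $\kappa(\cdot,A)$ is $\mathscr H^1_{\rho^{-1}(S)}$-measurable whenever $S\subseteq R$ and $A\in\mathscr H^2_S$.

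An admissible pair is a *causal transformation* $\mathscr C^1\to\mathscr C^2$ if $\mathbb P^2=\int\mathbb P^1(d\omega)\kappa(\omega,\cdot)$ and
$$
\int K^1_{\rho^{-1}(S)}(\omega,d\omega')\,\kappa(\omega',A)=\int\kappa(\omega,dy)\,K^2_S(y,A)\tag{1}
$$
for all $S\subseteq R$, $A\in\mathscr H^2_R$ and $\omega\in\Omega^1$.

Given $\mathscr C^1$ and an admissible pair, we call any such $\mathscr C^2$ a *target*. When $\kappa(\omega,\cdot)=\delta_{f(\omega)}$ we write $(f,\rho)$. The result we improve is the following.

**Lemma 2.3** ([Buchholz et al., 2024, Lemma 6.5]). *Let $(f,\rho)$ be admissible, with $f$ and $\rho$ surjective. There is at most one target. A target exists if $K^1_{\rho^{-1}(S)}(\cdot,A)$ is $f^{-1}(\mathscr H^2_S)$-measurable for all $S\subseteq T^2$ and $A\in f^{-1}(\mathscr H^2)$.*

Their lemma does not need our standing assumptions, but a pointwise criterion needs some restriction on the spaces. For example, take $X_2=\mathbf 1\{X_1>0\}$ and the identity map, and give the image of $X_1$ the countable–cocountable $\sigma$-algebra of $\mathbb R$. No two interventions have the same image, yet there is no target.

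## 3 Existence and Uniqueness of Targets

Fix $\mathscr C^1$ and an admissible pair $(\kappa,\rho)$. For $S\subseteq R$ and $x\in\Omega^1_{\rho^{-1}(S)}$, define:

- $\nu^S_x$, the marginal on $\Omega^2_S$ of $\kappa(\omega,\cdot)$, where $\omega$ is any extension of $x$;
- $\mu^S_x$, the marginal on $\Omega^2_R$ of $\int K^1_{\rho^{-1}(S)}(x,d\omega)\kappa(\omega,\cdot)$.

The first is well defined by admissibility and depends only on $(\kappa,\rho)$. It is the marginal of the second on $\Omega_S^2$, so we may disintegrate
$$
\mu^S_x=\nu^S_x\otimes L^S_x,
$$
with $L^S_x(u,\cdot)$ a probability measure on $\Omega^2_{R\setminus S}$ that is jointly measurable in $(x,u)$. This is the coarse effect of the intervention $x$ when that intervention is seen as $u$.

**Lemma 3.1** (Reduction). *A target exists if and only if, for each $S\subseteq R$, there is a probability kernel $L^S$ with*
$$
\mu^S_x=\nu^S_x\otimes L^S\qquad\text{for every }x.\tag{2}
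$$
*For $S=\emptyset$ and $S=R$ such a kernel always exists.*

**Lemma 3.2** (Uniqueness). *Suppose that $\mathscr C^2$ is a target.*

*(i) Another causal space $\tilde{\mathscr C}^2$ on $\Omega^2$ is a target if and only if $\tilde{\mathbb P}^2=\mathbb P^2$ and the following holds for each $S\subseteq R$. The set of $u$ at which $K^2_S(u,\cdot)$ and $\tilde K^2_S(u,\cdot)$ differ on $\mathscr H^2_R$ is null for every $\nu^S_x$.*

*(ii) Suppose that $\rho$ is surjective and each coordinate space of $\Omega^2$ has at least two points. The target is unique if and only if, for every non-empty $S\subsetneq T^2$, each point of $\Omega^2_S$ is an atom of some $\nu^S_x$.*

The proofs are in Appendix B.1. The marginal of $\mathbb P^2$ on $\Omega^2_S$ is a mixture of the $\nu_x^S$. Hence (i) sharpens the $\mathbb P^2$-almost sure rigidity of Buchholz et al. [2024, Lemma 6.4]. That lemma should be read with $S\subseteq R$, as in its proof, because (1) does not constrain the other kernels.

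The difficulty in (2) is that one measurable kernel must serve uncountably many interventions. The next condition involves only two.

**Definition 3.3** (Pairwise Consistency). The pair $(\kappa,\rho)$ is *pairwise consistent at $S$* if, for all $x,x'$,
$$
L^S_x(u,\cdot)=L^S_{x'}(u,\cdot)\qquad\text{for }(\nu^S_x\wedge\nu^S_{x'})\text{-almost every }u.
$$
It is *pairwise consistent* if this holds at every $S\subseteq R$.

Our replacement for determinism is a property of the kernel alone.

**Definition 3.4** (Local Averages). A kernel $x\mapsto\nu_x$ into a space $\mathcal U$ has *local averages* if there are probability kernels $p_1,p_2,\dots$ from $\mathcal U$ to $\mathcal U$, not depending on $x$, such that the following hold for every $x$.

- (L1) Let $s_n(x,u)$ be the mass of the part of $p_n(u,\cdot)$ that is singular to $\nu_x$. Then $s_n(x,u)\to0$ for $\nu_x$-almost every $u$.
- (L2) For every measurable $B$, we have $p_n(u,B)\to1$ for $\nu_x$-almost every $u\in B$.

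Informally, from an observation $u$ one can produce nearby observations that the unknown $x$ could also have generated.

**Theorem 3.5** (Existence). *If $\nu^S$ has local averages, then (2) has a solution if and only if $(\kappa,\rho)$ is pairwise consistent at $S$.*

*Consequently, let $(\kappa,\rho)$ be admissible and let $\nu^S$ have local averages for every non-empty $S\subsetneq R$. Then, for every causal space $\mathscr C^1$, a target exists if and only if $(\kappa,\rho)$ is pairwise consistent.*

The proof is in Appendix B.1. To describe the scope of the theorem, write $m_h=m*\delta_h$ for the translate of a measure $m$ on $\mathbb R^d$.

**Definition 3.6** (Flat Laws). A probability measure on $\mathbb R^d$ is *flat* if, for some linear subspace $V$, it is absolutely continuous with respect to the sum of the $(\dim V)$-dimensional Lebesgue measures on countably many translates of $V$.

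Discrete laws ($V=\{0\}$), laws with densities and all Gaussian laws are flat. Linear images and finite products of flat laws are flat.

**Lemma 3.7** (Kernels with Local Averages). *A kernel $x\mapsto\nu_x$ has local averages in each of the following cases.*

*(i) Every $\nu_x$ is carried by a countable set, which may depend on $x$.*

*(ii) All $\nu_x$ are absolutely continuous with respect to one $\sigma$-finite measure.*

*(iii) $\nu_x=m_{f(x)}$, with $f$ measurable and $m$ flat.*

*(iv) $\nu_x$ is the law of $(t_i,w_i(\cdot\wedge t_i))_{i\le k}$, where the paths $w_i\in C[0,1]$ depend measurably on $x$ and the random vector $t\in[0,1]^k$ has a Lebesgue density, which may depend on $x$.*

The proof is in Appendix B.1. For deterministic maps, Theorem 3.5 and case (i) give the following.

**Corollary 3.8** (Deterministic Maps). *An admissible pair $(f,\rho)$, with neither map assumed surjective, has a target if and only if*
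$$
f(\omega)_S=f(\omega')_S\ \Longrightarrow\ K^1_{\rho^{-1}(S)}(\omega,f^{-1}(A))=K^1_{\rho^{-1}(S)}(\omega',f^{-1}(A))
$$
*for all $\omega,\omega'$, all $S\subseteq R$ and all $A\in\mathscr H^2_R$.*

## 4 Abstractions with Additive Noise

Let $T^2$ be finite with Euclidean coordinate spaces, and let $(f,\rho)$ be admissible with $\rho$ surjective. Given a random vector $N=(N_t)_{t\in T^2}$, let $\kappa(\omega,\cdot)$ be the law of $f(\omega)+N$. Then $(\kappa,\rho)$ is admissible, and we call it an *additive-noise pair*. The components of $N$ may be dependent.

**Theorem 4.1** (Flat Noise). *If $N$ has a flat law, then for every $\mathscr C^1$ a target exists if and only if the pair is pairwise consistent.*

*Suppose in particular that the $N_t$ are independent with flat laws $m^t$, and put $O_t=\{h:(m^t)_h\not\perp m^t\}$. Let $F^S_x$ be the marginal of $\mu^S_x$ on $\Omega^2_{T^2\setminus S}$. Then a target exists if and only if, for all $S,x,x'$,*
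$$
f_t(x)-f_t(x')\in O_t\ \text{ for all }t\in S\quad\Longrightarrow\quad F^S_x=F^S_{x'}.\tag{3}
$$

For $N=0$, condition (3) is that of Corollary 3.8. The next result shows that no further noise law can be added.

**Theorem 4.2** (Classification of Noise Laws). *For a probability measure $m$ on $\mathbb R^d$, the following are equivalent.*

*(i) $m$ is flat.*

*(ii) The kernel $x\mapsto m_x$ on $\mathbb R^d$ has local averages.*

*(iii) For every causal space, every additive-noise pair and every $S$ such that $N_S$ has law $m$, pairwise consistency at $S$ implies that (2) has a solution.*

*Moreover, if $m$ is not flat, there are an acyclic SCM on $\mathbb R^d\times\mathbb R$ and noise $(N_1,N_2)$, with $N_1$ of law $m$, for which the pair with $f=\mathrm{id}$ and $\rho=\mathrm{id}$ is pairwise consistent but (2) has no solution at $S=\{1\}$.*

The main step concerns translates of a single measure. Say that a Borel set $B$ *splits* $m$ if $0<m(B)<1$ and $m|_B\perp(m|_{B^c})_h$ for every $h\in\mathbb R^d$.

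**Lemma 4.3** (Laws That Are Not Flat). *Suppose that $m$ is not flat and no set splits $m$. Then there are a Borel function $g:\mathbb R^d\to\{0,1\}$ and probability measures $Q^b$ carried by $\{g=b\}$, for $b=0,1$, such that*
$$
g(x)\ne g(x')\ \Longrightarrow\ m_x\perp m_{x'},\qquad\text{but}\qquad Q^0*m\not\perp Q^1*m.
$$

Thus any two inputs with different values of $g$ can be told apart without error, but no measurable rule recovers $g$ for all inputs. The proofs for this section are in Appendix B.2.

### 4.1 Examples

**Example 4.4** (Noise on a Cause). Consider real variables $X_1=\varepsilon_1$ and $X_2=\phi(X_1)+\varepsilon_2$, with $\phi$ Borel. Take $f=\mathrm{id}$ and independent flat noise. The law $F_x^{\{1\}}$ determines $\phi(x)$, while $F^{\{2\}}_x$ is constant. By (3), a target exists exactly when $\phi$ is invariant under all shifts in $O_1$. If $N_1$ is uniform on $\{0,1\}$, this says that $\phi$ has period $1$. If $N_1$ has a density, it says that $\phi$ is constant.

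**Example 4.5** (Occasional Noise). The law $\frac12\delta_0+\frac12\mathcal N(0,1)$ is split by $\{0\}$. It is not flat, although both of its components are. Here the counterexample needs dependent noise. Indeed, all translates of this law overlap, so with independent noise pairwise consistency makes $F^{\{1\}}_x$ constant.

**Example 4.6** (Cantor Noise). Let $m$ be the law of $\sum_j2\xi_j3^{-j}$, with independent fair bits $\xi_j$. A splitting set would be almost surely invariant under changing one bit, which the zero–one law excludes. So Lemma 4.3 applies. Adding Cantor noise to $X_1$ alone, in the model $X_2=g(X_1)$, is then pairwise consistent but has no target.

## 5 Comparison with Sufficiency in Statistics

Equation (2) says that the coordinates in $S$ are a sufficient statistic for the family $(\mu^S_x)_x$, and Definition 3.3 is pairwise sufficiency. In this language, the dominated case of Theorem 3.5 is due to Halmos and Savage [1949]. The deterministic case is a form of the factorisation theorem of Blackwell [1956].

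The closest precedent for the undominated case is Ramamoorthi [1982]. We claim no statistical novelty for families whose sample space splits measurably into dominated pieces, as it does in cases (i)–(iii) of Lemma 3.7. Theorem 3.5 does not require such a splitting.

**Lemma 5.1** (Stopped Paths Do Not Decompose). *For $x\in C[0,1]$, let $\nu_x$ be the law of $(t,x(\cdot\wedge t))$ with $t$ uniform on $[0,1]$. There is no measurable map into a standard Borel space such that each $\nu_x$ is carried by countably many fibres and, on each fibre, the $\nu_x$ are dominated by one $\sigma$-finite measure.*

The proof is in Appendix B.3.

Individual kernels whose members are mutually singular but cannot be separated simultaneously are known [Mauldin et al., 1983; Weis, 1985]. Theorem 4.2 classifies all translation families on $\mathbb R^d$, including those with many overlapping translates. To our knowledge, this classification and Lemma 4.3 are new.

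## 6 Conclusion

For kernels with local averages, a causal space can be pushed forward exactly when no two interventions contradict each other. For additive noise in finite dimension, having local averages is also necessary for this criterion to be valid in general, and it amounts to flatness of the noise.

We do not know whether local averages are necessary for arbitrary kernels. We also leave open the classification for infinite-dimensional noise, and the classification when the noise components are required to be independent.

## A Background on Measure Theory

We use the following standard facts.

1. A probability kernel into a product of standard Borel spaces has a disintegration that is jointly measurable in the parameter and the conditioning variable [Kallenberg, 2017, Theorem 1.25].
2. Borel images of standard Borel spaces are analytic, and two disjoint analytic sets are separated by a Borel set [Kechris, 1995, Theorem 14.7].
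3. The probability measures on a standard Borel space form a standard Borel space. Every standard Borel space is isomorphic to a Borel subset of $\{0,1\}^{\mathbb N}$.
4. The total variation norm is lower semicontinuous under weak convergence.

The next lemma is the classical factorisation argument [Blackwell, 1956].

**Lemma A.1** (Factorisation). *Let $\alpha:\Gamma\to\mathcal U$ and $\beta:\Gamma\to\mathcal W$ be Borel maps between non-empty standard Borel spaces, with $\beta$ constant on the fibres of $\alpha$. Then $\beta=L\circ\alpha$ for a Borel map $L:\mathcal U\to\mathcal W$.*

*Proof.* Regard $\mathcal W$ as a Borel subset of $\{0,1\}^{\mathbb N}$. For each $i$, the analytic sets $\alpha(\{\beta_i=1\})$ and $\alpha(\{\beta_i=0\})$ are disjoint. Choose a Borel set $B_i$ containing the first and missing the second. Put $L=(\mathbf 1_{B_i})_i$ where this lies in $\mathcal W$, and let $L$ be a fixed point of $\mathcal W$ elsewhere. ∎

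## B Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 3.1.** A causal kernel on $\Omega^2$ has the form $K^2_S(u,\cdot)=\delta_u\otimes M(u,\cdot)$, with $M$ a kernel into $\Omega^2_{T^2\setminus S}$. Let $L^S$ be the marginal of $M$ on $\Omega^2_{R\setminus S}$. The two sides of (1) are then $\mu^S_x$ and $\nu^S_x\otimes L^S$. So (2) is necessary.

Conversely, suppose solutions $L^S$ are given, and fix $z\in\Omega^2$. Put $K^2_\emptyset=\mathbb P^2=\int\mathbb P^1(d\omega)\kappa(\omega,\cdot)$ and
$$
K^2_S(u,\cdot)=\begin{cases}\delta_u\otimes L^S(u,\cdot)\otimes\delta_{z_{T^2\setminus R}},&\emptyset\neq S\subseteq R,\\ \delta_u\otimes\delta_{z_{T^2\setminus S}},&S\not\subseteq R.\end{cases}
$$
This is a target. For $S=\emptyset$ there is only one $x$, and for $S=R$ the space $\Omega^2_{R\setminus S}$ is a point, so (2) is solvable in both cases. ∎

**Proof of Lemma 3.2.** Part (i) follows from the preceding proof and the almost everywhere uniqueness of disintegrations.

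For (ii), the kernels for $S=\emptyset$ and $S=T^2$ are determined. For other $S$, part (i) determines $K^2_S(u,\cdot)$ whenever $u$ is an atom of some $\nu^S_x$. If $u$ is an atom of none, we may change $L^S$ at the single point $u$ and obtain a different target. ∎

**Proof of Theorem 3.5.** We drop the superscript $S$. If $L$ solves (2), then $L_x=L$ holds $\nu_x$-almost everywhere for each $x$, which gives pairwise consistency.

Conversely, assume pairwise consistency. Let $\mathcal W$ be the space of probability measures on $\Omega^2_{R\setminus S}$, with a separable metric $\operatorname{dist}\le1$ generating its Borel structure. Regard $(x,u)\mapsto L_x(u)$ as a Borel map into $\mathcal W$. Define
$$
o_n(x,u)=\int\operatorname{dist}\big(L_x(u'),L_x(u)\big)\,p_n(u,du'),
$$
$$
\Gamma=\{(x,u):s_n(x,u)\to0\text{ and }o_n(x,u)\to0\}.
$$

*The set $\Gamma$ is Borel.* The function $o_n$ is Borel. Also
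$$
s_n(x,u)=1-\lim_{k\to\infty}\|p_n(u,\cdot)\wedge k\nu_x\|,
$$
and $\|\sigma\wedge\tau\|$ is the infimum of $\sigma(B)+\tau(B^c)$ over a countable generating algebra. So $s_n$ is Borel.

*For every $x$, we have $(x,u)\in\Gamma$ for $\nu_x$-almost every $u$.* The condition on $s_n$ is (L1). Partition $\mathcal W$ into countably many Borel sets of diameter at most $1/k$, and apply (L2) to their preimages under $L_x$. This gives $\limsup_no_n(x,u)\le1/k$ almost everywhere, for every $k$.

*If $(x,u)$ and $(x',u)$ lie in $\Gamma$, then $L_x(u)=L_{x'}(u)$.* The set $Z=\{u':L_x(u')\neq L_{x'}(u')\}$ is null for $\nu_x\wedge\nu_{x'}$. It is therefore the union of a $\nu_x$-null set and a $\nu_{x'}$-null set, so
$$
p_n(u,Z)\le s_n(x,u)+s_n(x',u).
$$
Integrating the triangle inequality against $p_n(u,\cdot)$ yields
$$
\operatorname{dist}\big(L_x(u),L_{x'}(u)\big)\le o_n(x,u)+p_n(u,Z)+o_n(x',u)\longrightarrow0.
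$$

Lemma A.1 now gives a Borel map $L$ with $L(u)=L_x(u)$ for all $(x,u)\in\Gamma$. This is a kernel solving (2). The last assertion of the theorem follows from Lemma 3.1. ∎

**Proof of Lemma 3.7.** In case (i), take $p_n(u,\cdot)=\delta_u$.

In the other cases it suffices to find, for each $x$, a $\sigma$-finite measure $\lambda\gg\nu_x$ with two properties: $p_n(u,\cdot)\ll\lambda$ for $\lambda$-almost every $u$, and (L2) holds with $\lambda$ in place of $\nu_x$. Then (L2) holds for $\nu_x$, and (L1) follows by taking $B=\{d\nu_x/d\lambda>0\}$.

(ii) Let $\lambda$ be a dominating probability measure, and take refining finite partitions that generate the $\sigma$-algebra. Let $p_n(u,\cdot)$ be $\lambda$ conditioned on the cell of $u$ in the $n$th partition, or $\delta_u$ if that cell is null. Martingale convergence gives (L2).

(iii) Let $p_n(u,\cdot)$ be uniform on $u+\{v\in V:|v|\le1/n\}$. Let $\lambda$ be Lebesgue measure on the countably many translates of $V$ that carry $\nu_x$. Apply Lebesgue's density theorem on each translate.

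(iv) Given $u=(t_i,w_i)_i$, let $p_n$ draw $s$ uniformly from $\prod_i[(1-1/n)t_i,t_i]$ and return $(s_i,w_i(\cdot\wedge s_i))_i$. For fixed $x$, let $e_x$ be the injection sending $t$ to the times and stopped paths, and let $\lambda$ be the image of Lebesgue measure under $e_x$. Then $p_n(e_x(t),\cdot)$ is the image under $e_x$ of the uniform law on the box. When all $t_i>0$, these boxes shrink to $t$ with bounded eccentricity, so Lebesgue's density theorem applies. ∎

### B.2 Proofs for Section 4

**Proof of Theorem 4.1.** Every marginal of a flat law is flat, so Lemma 3.7(iii) and Theorem 3.5 apply. With independent components, $\mu^S_x$ is the product of $\nu^S_x$ and $F^S_x$. Two finite product measures are non-singular exactly when all corresponding factors are non-singular. Hence pairwise consistency is (3). ∎

We now prepare the proof of Lemma 4.3. For a probability measure $m$ on $\mathbb R^d$, let $q_h$ be the density of the part of $m_h$ that is absolutely continuous with respect to $m$. On the real space $L^2(m)$ define
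$$
U_h\phi=\phi(\cdot-h)\sqrt{q_h},\qquad a(h)=\langle U_h1,1\rangle.
$$
Each $U_h$ is a contraction. The number $a(h)\in[0,1]$ is the Hellinger affinity of $m$ and $m_h$. It is even in $h$ and vanishes exactly when $m_h\perp m$. Moreover,
$$
a(h)=\inf_{\phi}\ \frac12\Big(\int e^{\phi}\,dm+\int e^{-\phi}\,dm_h\Big),
$$
where $\phi$ ranges over bounded continuous functions. One inequality is that of arithmetic and geometric means. The other follows by approximating truncations of half the log-likelihood ratio. Hence $a$ is upper semicontinuous.

Call $m$ *ergodic* if there is a countable subgroup $D$ of $\mathbb R^d$ such that $m_z\sim m$ for all $z\in D$, and every $D$-invariant Borel set has measure $0$ or $1$.

Two measures that are ergodic for the same $D$ are equivalent or singular. Indeed, if $B$ is null for one but not for the other, then $B+D$ separates them. Every translate of an ergodic measure is ergodic for the same $D$. So for ergodic $m$,
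$$
G=\{h:a(h)>0\}=\{h:m_h\sim m\}
$$
is a $\sigma$-compact group containing $D$, and $h\mapsto U_h$ is an orthogonal representation of $G$.

**Lemma B.1** (Small Translations). *Let $m$ be ergodic, and let $h_n\in G$ satisfy $h_n\to0$ and $a(h_n)\to c$. Then $U_{h_n}\to cI$ in the weak operator topology. Consequently,*
$$
a(z\pm h_n)\to c\,a(z)\qquad\text{for all }z\in G,\tag{4}
$$
*and for every finite signed measure $\sigma\ll m$,*
$$
\limsup_n\tfrac12\|\sigma-\sigma_{h_n}\|\le\sqrt{1-c^2}\,\|\sigma\|.\tag{5}
$$

*Proof.* The contractions on $L^2(m)$ form a compact metrisable set in the weak operator topology. Let $W$ be a subsequential limit of $U_{h_n}$.

For bounded uniformly continuous $\phi$, the commutator of $U_{h_n}$ with multiplication by $\phi$ has norm at most $\sup|\phi(\cdot-h_n)-\phi|$, which tends to zero. Thus $W\phi=w\phi$, where $w=W1$. By density, this holds for all $\phi\in L^2(m)$.

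Since $G$ is abelian, $W$ commutes with $U_z$ for $z\in D$. Applying both products to $1$ gives $w(\cdot-z)=w$ almost everywhere. By ergodicity $w$ is constant, and the constant is $\langle W1,1\rangle=c$. This proves the convergence. Applying it to $\pm h_n$ gives (4).

For (5), write $\sigma=\phi\psi\,m$ with $|\phi|=|\psi|$, so that $\|\phi\|_2^2=\|\psi\|_2^2=\|\sigma\|$. Put $\phi_n=U_{h_n}\phi$ and $\psi_n=U_{h_n}\psi$. Then $\sigma_{h_n}=\phi_n\psi_n\,m$, and
$$
2(\phi\psi-\phi_n\psi_n)=(\phi-\phi_n)(\psi+\psi_n)+(\phi+\phi_n)(\psi-\psi_n).
$$
Both $\|\phi\pm\phi_n\|_2^2$ and $\|\psi\pm\psi_n\|_2^2$ tend to $2(1\pm c)\|\sigma\|$. The Cauchy–Schwarz inequality gives (5). ∎

For $Z\subseteq\mathbb R^d$, a *confusable pair for $(m,Z)$* consists of probability measures $Q^0,Q^1$, carried by compact sets $P^0,P^1$, such that
$$
(P^0-P^1)\cap Z=\emptyset\qquad\text{and}\qquad Q^0*m\not\perp Q^1*m.
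$$
We give two constructions. The first hides a bit in parities, as in the coset coding of Wyner [1975].

**Lemma B.2** (Parity Construction). *Let $m$ be ergodic, and let $C$ be the set of limits of $a(h_n)$ along sequences $h_n\to0$ in $G$. If $C$ meets $(0,1)$, there is a confusable pair for $(m,G)$.*

*Proof.* By (4) and a diagonal argument, $C$ is closed under products. So it contains arbitrarily small positive numbers.

We construct $h_1,h_2,\ldots\in G$, positive radii $r_0=1,r_1,r_2,\dots$, and a partition of $\mathbb N$ into consecutive non-empty finite blocks $I_1,I_2,\dots$ with the following properties.

- (a) $|h_j|\le r_{j-1}/2$ and $r_j\le r_{j-1}/2$.
- (b) If $j\in I_k$, then $a<1/k$ on the closed ball of radius $r_j$ around each point $\sum_{i<j}e_ih_i\pm h_j$ with $e_i\in\{-1,0,1\}$.
- (c) The convolution $\tau_k$ of the signed measures $\frac12(\delta_0-\delta_{h_j})$, $j\in I_k$, satisfies $\|\tau_k*m\|\le2^{-k-1}$.

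To build block $k$, choose $c\in C\cap(0,1/k)$, a sequence $v_n\to0$ in $G$ with $a(v_n)\to c$, and $\theta\in(\sqrt{1-c^2},1)$. At step $j$, let $\sigma\ll m$ be the convolution of $m$ with the factors already chosen in this block.

Take $h_j=v_n$ with $n$ large. Then $|h_j|\le r_{j-1}/2$. By (5), $\frac12\|\sigma-\sigma_{h_j}\|\le\theta\|\sigma\|$. By (4), $a<1/k$ at the finitely many centres in (b), and upper semicontinuity provides $r_j$. After finitely many steps (c) holds, and we end the block.

For $b\in\{0,1\}$, let $\alpha^b_k$ be the law of $\sum_{j\in I_k}\eta_jh_j$, where $\eta\in\{0,1\}^{I_k}$ is uniform among vectors of parity $b$. Then $\alpha_k^0-\alpha_k^1=2\tau_k$. By (a), the infinite convolution $Q^b=\alpha_1^b*\alpha_2^b*\cdots$ converges weakly. It is carried by the compact set $P^b$ of sums $\sum_j\eta_jh_j$ with parity $b$ on every block. Telescoping the finite convolutions and passing to the limit gives
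$$
\|Q^0*m-Q^1*m\|\le\sum_k2\|\tau_k*m\|\le1.
$$
So these two probability measures are not singular.

Finally, any $z\in P^0-P^1$ has the form $\sum_je_jh_j$ with $e_j\in\{-1,0,1\}$, and each block $I_k$ contains some $j$ with $e_j\ne0$. By (a), $\sum_{i>j}|h_i|\le r_j$. Thus (b) gives $a(z)<1/k$ for every $k$, and $z\notin G$. ∎

The second construction is in the manner of Riesz products.

**Lemma B.3** (Avoiding a Countable Set). *If $m$ has no atoms and $Z$ is countable, there is a confusable pair for $(m,Z)$.*

*Proof.* Let $Z\subseteq\{z_1,z_2,\dots\}$. Fix a smooth $1$-periodic function $\phi\ge0$ of mean $1$, supported within distance $1/5$ of $\mathbb Z$. Its Fourier coefficients $c_j$ are absolutely summable. Start from a continuous, compactly supported probability density $p=p_0^0=p_0^1$, and put
$$
p^0_k(x)=p^0_{k-1}(x)\,\phi(\xi_k\cdot x),\qquad
p^1_k(x)=p^1_{k-1}(x)\,\phi\big(\xi_k\cdot(x+z_k)+\tfrac12\big).
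$$
For any choice of $\xi_k$, the supports decrease and $z_k\notin\operatorname{supp}p^0_k-\operatorname{supp}p^1_k$.

We claim that $\xi_k$ can be chosen so that
$$
\|(p^b_k-p^b_{k-1})*m\|_1\le2^{-k-2}\qquad(b=0,1).\tag{6}
$$
Write $q=p^b_{k-1}$. Expanding $\phi$ gives
$$
|((p^b_k-q)*m)(y)|\le\sum_{j\neq0}|c_j|\,|J_j(y)|,\qquad
J_j(y)=\int q(y-v)e^{-2\pi ij\xi_k\cdot v}\,m(dv).
$$
Draw $\xi_k$ from $\mathcal N(0,s^2I)$. For $j\ne0$,
$$
\mathbb E|J_j(y)|^2=\iint q(y-v)q(y-v')e^{-2\pi^2j^2s^2|v-v'|^2}\,m(dv)\,m(dv').
$$
This tends to $0$ as $s\to\infty$, because $m\otimes m$ does not charge the diagonal. Also $|J_j|\le q*m$, which is integrable. By dominated convergence, the expected sum of the two norms in (6) tends to $0$. This proves the claim.

By (6), the masses of the $p^b_k$ lie in $[3/4,5/4]$. Let $Q^b$ be a weak limit point of the measures $p^b_k\,dx$. It is carried by the compact set $P^b=\bigcap_k\operatorname{supp}p_k^b$, and $\|Q^b*m-p*m\|\le1/4$. Thus $Q^0*m$ and $Q^1*m$ have masses at least $3/4$ and are at distance at most $1/2$, so they are not singular. Normalising the $Q^b$ finishes the proof. ∎

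**Lemma B.4** (Ergodic Laws). *If $m$ is ergodic and not flat, there is a confusable pair for $(m,G)$.*

*Proof.* By Lemma B.2, we may assume $C\subseteq\{0,1\}$. Then there is $r>0$ such that $a(h)\notin[1/2,7/8]$ whenever $|h|\le2r$. The set
$$
\Lambda=\{h:|h|\le r,\ a(h)\ge7/8\}\subseteq G
$$
is compact and symmetric. Since $\|U_h1-1\|_2^2=2-2a(h)$, the function $\sqrt{1-a}$ is subadditive on $G$. For $h,h'\in\Lambda$ this gives $a(h\pm h')\ge1/2$, and hence $a(h\pm h')>7/8$. Therefore
$$
h,h'\in\Lambda,\quad|h\pm h'|\le r\quad\Longrightarrow\quad h\pm h'\in\Lambda.\tag{7}
$$

We follow the usual argument for closed subgroups of $\mathbb R^d$. Let
$$
V=\{v:\ tv\in\Lambda\text{ for all }t\in\mathbb R\text{ with }|tv|\le r\}.
$$
This set is closed under scalar multiplication. Suppose $v,v'\in V$ and $|t(v+v')|\le r$. By (7), $t(v+v')/n\in\Lambda$ for large $n$, and repeated use of (7) gives $t(v+v')\in\Lambda$. So $V$ is a linear subspace. It lies in $G$, because $G$ is a group.

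We claim that $\Lambda$ agrees with $V$ near $0$. Otherwise there are $h_n\in\Lambda\setminus V$ tending to $0$. Subtracting their projections onto $V$ and using (7), we may take $0\neq h_n\in\Lambda\cap V^\perp$. Along a subsequence, $h_n/|h_n|$ tends to a unit vector $v\in V^\perp$. For $0\le t\le r$, the points $\lfloor t/|h_n|\rfloor h_n$ lie in $\Lambda$ and tend to $tv$. So $v\in V$, a contradiction.

Hence there is $r'>0$ such that any $h,h'\in G$ in different cosets of $V$ satisfy $|h-h'|\ge r'$ or $\|U_h1-U_{h'}1\|_2\ge1/2$. Since $\mathbb R^d\times L^2(m)$ is separable, $G/V$ is countable.

Let $\bar m$ be the projection of $m$ onto $V^\perp$, and let $\gamma$ be the standard Gaussian law on $V$. Since $V\subseteq G$,
$$
m\sim m*\gamma\sim\mathrm{Leb}_V\otimes\bar m.\tag{8}
$$
If $\bar m$ had an atom at $z$, then ergodicity would give $m(z+G)=1$. As $G/V$ is countable, (8) would make $m$ flat. So $\bar m$ has no atoms.

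Apply Lemma B.3 in $V^\perp$ to $\bar m$ and the countable set $G\cap V^\perp$. By (8), the resulting measures satisfy $Q^b*m\sim\mathrm{Leb}_V\otimes(Q^b*\bar m)$. They therefore form a confusable pair for $(m,G)$. ∎

**Proof of Lemma 4.3.** We first pass from $m$ to an ergodic measure. Choose a countable subgroup $D$ such that $\{U_z:z\in D\}$ is dense in $\{U_h:h\in\mathbb R^d\}$ for the weak operator topology.

Let $B$ be a $D$-invariant Borel set. Then $\langle U_z\mathbf 1_{B^c},\mathbf 1_B\rangle=0$ for $z\in D$, and by density the same holds for every $h\in\mathbb R^d$. This says that $m|_B\perp(m|_{B^c})_h$ for every $h$. As no set splits $m$, we get $m(B)\in\{0,1\}$.

Let $w$ be a probability measure on $D$ that charges every point, and put $\tilde m=w*m$. Then $\tilde m_z\sim\tilde m$ for $z\in D$, and $\tilde m(B)=m(B)$ for $D$-invariant $B$. So $\tilde m$ is ergodic. It is not flat, because $m\ll\tilde m$.

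Let $G$ be the group of $\tilde m$. Lemma B.4 gives a confusable pair $\tilde Q^0,\tilde Q^1$ for $(\tilde m,G)$, carried by $P^0,P^1$. The sets $P^0+G$ and $P^1+G$ are disjoint and $\sigma$-compact. Put
$$
g=\mathbf 1_{P^1+G},\qquad Q^b=\tilde Q^b*w.
$$
Then $Q^b$ is carried by $\{g=b\}$, and the measures $Q^b*m=\tilde Q^b*\tilde m$ are not mutually singular. If $g(x)\neq g(x')$, then $x-x'\notin G$. Hence $\tilde m_x\perp\tilde m_{x'}$, and so $m_x\perp m_{x'}$. ∎

**Proof of Theorem 4.2.** Lemma 3.7 gives (i)⇒(ii). Local averages for $x\mapsto m_x$ also serve for $x\mapsto m_{f_S(x)}$, so Theorem 3.5 gives (ii)⇒(iii). It remains to construct the counterexample when $m$ is not flat.

We use an SCM $X_1=\varepsilon$, $X_2=g(X_1)$, with $\varepsilon$ standard Gaussian in $\mathbb R^d$. Its non-trivial causal kernels are
$$
K^1_{\{1\}}(x,\cdot)=\delta_{(x,g(x))},\qquad K^1_{\{2\}}(t,\cdot)=\mathcal N(0,I)\otimes\delta_t.
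$$
Pairwise consistency needs checking only at $S=\{1\}$ and $S=\{2\}$.

*Case 1: no set splits $m$.* Take $g,Q^0,Q^1$ from Lemma 4.3, and put $N_2=0$. At $S=\{1\}$ we have $\mu_x=m_x\otimes\delta_{g(x)}$, which is pairwise consistent by the choice of $g$. At $S=\{2\}$ the measures $\nu_t=\delta_t$ are mutually singular, so there is nothing to check.

Suppose $L$ solves (2) at $\{1\}$, and put $A=\{u:L(u,\{1\})=1\}$. Then $m_x(A)=g(x)$ for every $x$, so $(Q^b*m)(A)=b$. This contradicts $Q^0*m\not\perp Q^1*m$.

*Case 2: a set $B$ splits $m$.* Take $g=0$ and $N_2=\mathbf 1_B(N_1)\zeta$, where $\zeta$ is an independent standard Gaussian variable.

At $S=\{1\}$, the measure $L_x(u,\cdot)$ is $\mathcal N(0,1)$ if $u-x\in B$, and $\delta_0$ otherwise. On the set $\{u:u-x\in B,\ u-x'\notin B\}$, the measure $m_x\wedge m_{x'}$ is bounded by $(m|_B)_x\wedge(m|_{B^c})_{x'}=0$. Exchanging $x$ and $x'$ gives pairwise consistency at $\{1\}$.

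At $S=\{2\}$ we have $\nu_t=m(B^c)\delta_t+m(B)\mathcal N(t,1)$. For $u\neq t$, we may take $L_t(u,\cdot)$ to be the law of $\varepsilon+N_1$ given $N_1\in B$, which depends on neither $t$ nor $u$. For $t\neq t'$, the measure $\nu_t\wedge\nu_{t'}$ has no atoms. So pairwise consistency holds at $\{2\}$.

Suppose $L$ solves (2) at $\{1\}$, and put $A=\{u:L(u,\{0\})=0\}$. For every $x$, we have $\mathbf 1_A(x+v)=\mathbf 1_B(v)$ for $m$-almost every $v$. By Fubini's theorem and symmetry,
$$
\mathbf 1_B(v)=\mathbf 1_A(x+v)=\mathbf 1_B(x)\qquad\text{for }(m\otimes m)\text{-almost every }(x,v).
$$
This contradicts $0<m(B)<1$. ∎

### B.3 Proof for Section 5

**Proof of Lemma 5.1.** Suppose $\psi$ is such a map, and write $e_x(t)=(t,x(\cdot\wedge t))$. For every $x$, the variable $\psi(e_x(t))$ has a purely atomic law. Let $x$ be a Brownian path, and let $s,t$ be independent uniform times. For some $\eta>0$, the event
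$$
t>s+\eta,\qquad\psi(e_x(t))=\psi(e_x(s))
$$
has positive probability.

Fix values of $s$ and $x|_{[0,s]}$ for which its conditional probability is positive. These values determine a fibre $F$ of $\psi$. With positive conditional probability, the path $x$ satisfies $\nu_x\big(F\cap e_x((s+\eta,1])\big)>0$.

The conditional law of $x|_{[0,s+\eta]}$ has no atoms, so uncountably many such paths have distinct restrictions to $[0,s+\eta]$. For these paths, the sets $F\cap e_x((s+\eta,1])$ are pairwise disjoint. A dominating measure on $F$ would charge them all, so it could not be $\sigma$-finite. ∎
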